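# Locally adaptive bandwidths that preserve the distribution of a kernel pivot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumann (1995) analysed confidence intervals with a data-driven global bandwidth by passing to a selector that ignores the observations in the kernel window. Given such a bandwidth, the pivot has its fixed-bandwidth distribution. We ask whether a selector with this conditional property can adapt to local smoothness. We consider an equidistant design, pointwise smoothness classes, and a symmetric, compactly supported, piecewise polynomial kernel $K$ that is smooth and nonzero at the origin. For normal errors of constant variance, continuous $K$ and squared error loss, the answer is yes if and only if $K(0)=\int K^2$. More generally, for kernels with or without jumps and for $L^q$ risk, we find the best rate exponent among such selectors that are rate optimal on the smoothest class. If $K(0)=\int K^2$, a version of our selector remains adaptive, with polynomially small conditional coverage error, for nonnormal errors with bounded moments and a Lipschitz variance function.

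*Mathematics Subject Classification.* Primary 62G15; Secondary 62G08, 62G20.

*Key words and phrases.* Nonparametric regression, local bandwidth choice, conditional coverage, adaptive estimation.

## 1. Introduction

Consider the regression model

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with independent centred errors of variance $v(x_i)$. The $x_i$ are the midpoints of $n$ equal cells partitioning $[-1/2,1/2]$. We estimate $m(0)$ by the estimator of Gasser and Müller (1979) [6],

$$\widehat m_h=\sum_i W_{h,i}Y_i,\qquad W_{h,i}=\int_{x_i-1/(2n)}^{x_i+1/(2n)}K_h(x)\,dx,\qquad K_h=h^{-1}K(\cdot/h).$$

Here $K$ is a symmetric piecewise polynomial kernel of order $r$, smooth and nonzero at the origin. Confidence intervals are built on

$$Z_h=\frac{\widehat m_h-\overline m_h}{V_h^{1/2}},\qquad \overline m_h=\sum_iW_{h,i}m(x_i),\qquad V_h=\sum_iW_{h,i}^2v(x_i),$$

together with some allowance for the bias $\overline m_h-m(0)$.

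For nonrandom $h$ their coverage accuracy is well understood; see Calonico, Cattaneo and Farrell (2018) [3]. Neumann (1995) [12] treated a data-driven bandwidth by approximating it with an auxiliary one that does not use the observations near the point of interest. Given the auxiliary bandwidth, the pivot has exactly its fixed-bandwidth distribution. He preferred global to local selectors, expecting better coverage from a bandwidth that is nearly nonrandom. Hall and Kang (2001) [7] and Imai and Nishiyama (2022) [9] studied the effect of plug-in rules on density estimators. Their bandwidths also concentrate around a nonrandom value.

A locally adaptive rule such as that of Lepski (1990) [10] need not concentrate, and it must inspect the observations that enter the estimate. The general remedies change the interval. Armstrong and Kolesár (2018) [2] allow any selector by enlarging the critical value, to order $\sqrt{\log\log n}$ for a polynomial range of bandwidths. Selective inference changes the reference distribution; see Fithian, Sun and Taylor (2014) [5]. Splitting the data changes the estimator; see Rasines and Young (2023) [13].

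In this paper we ask whether any such change is necessary. *Can a locally adaptive bandwidth have the conditional property of Neumann's auxiliary bandwidth?* For normal errors of constant variance the answer depends on

$$\Gamma=\int K^2-K(0).$$

If $\Gamma=0$, we construct a selector $\widehat h$ that attains Lepski's adaptive rates, while $Z_{\widehat h}$ is exactly standard normal and independent of $\widehat h$ for every $m$. If $\Gamma\ne0$ and $K$ is continuous, no selector with this property is adaptive in mean square. This remains so if a polynomially small conditional coverage error is tolerated. Among exact selectors that are rate optimal on the smoothest class, we determine the best rate exponent for every $L^q$ risk. We are not aware of earlier results on this question.

Section 2 characterizes the selectors in question and Section 3 constructs an adaptive one. Section 4 gives the upper and lower bounds and treats nonnormal heteroscedastic errors. The assumptions and the longer proofs are in the Appendix.

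## 2. Free bandwidth selectors

A selector $\widehat h$ takes values in $[1/n,1/2]$ and may be randomized. We write $\pi(y,dh)$ for its distribution given $Y=y$. Its effect on conditional coverage is measured by

$$\Delta_n(m)=E\sup_z\big|P(Z_{\widehat h}\le z\mid\widehat h)-\Phi(z)\big|.$$

**Definition 2.1.** A selector is *free* if $\Delta_n(m)=0$ for all $m$ when the errors are normal with constant variance. It is *strongly free* if this holds for normal errors with every positive Lipschitz variance function.

With a free selector, and normal errors of constant variance, every fixed-bandwidth coverage statement based on $Z_h$ holds conditionally on $\widehat h$. For example,

$$P\big(m(0)\ge\widehat m_{\widehat h}-z(\widehat h)V_{\widehat h}^{1/2}\,\big|\,\widehat h=h\big)=\Phi\Big(z(h)-\frac{\overline m_h-m(0)}{V_h^{1/2}}\Big)\tag{2.1}$$

for any critical values $z(h)$, including those that contain a bias bound.

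**Proposition 2.1.** *Let $M(dy,dh)=dy\,\pi(y,dh)$.*

(i) *The selector is free if and only if $M$ is invariant under $(y,h)\mapsto(y+t(h)W_h,h)$ for every measurable real function $t$.*

(ii) *It is strongly free if and only if $M$ is invariant under $(y,h)\mapsto(y+b(h),h)$ for every measurable $b$ such that $b_i(h)=0$ whenever $W_{h,i}=0$.*

By (ii), ignoring the window is the only way to be exact for all variance functions. By (i), constant variance requires much less: the decision to select $h$ has to ignore a single direction. The difficulty is that this direction varies with $h$, while exactly one bandwidth must be selected. There is a similar constraint in the impartial nomination rules of Holzman and Moulin (2013) [8], where no candidate may influence his own election.

## 3. A locally adaptive selector

**3.1. Construction.** Throughout we assume $(A_K)$ and take $n$ sufficiently large. We identify a vector $y\in\mathbb R^n$ with the step function equal to $y_i$ on the $i$-th cell, so that $\widehat m_h=\int K_hY$. Let $\Pi$ denote averaging over cells, and put

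$$k_h=nhW_h=\Pi K(\cdot/h),\qquad\sigma_h=(nh)^{-1/2}.$$

For a parameter $\ell\ge1$ we use the multiresolution seminorm

$$\|f\|_h=\sup_{I\subset[-h,h]}\frac{n\,|\int_If|}{\sqrt{n|I|\vee\ell}},$$

where $I$ runs over intervals; compare Davies and Kovac (2001) [4].

Let $p\ge r$ bound the degrees of the pieces of $K$. Choose $u_1\in(0,1]$ such that $K$ is a polynomial on $(0,u_1)$, and put $\rho=2/u_1$. With $\overline h=(\log n/n)^{1/(2r+1)}$ and an offset $\theta\in[1,3/2]$, the candidate bandwidths are

$$h_j=\theta g_j,\qquad g_j=\rho^{\,j-J}\,\overline h,\qquad j=0,\dots,J.$$

Here $J=O(\log n)$ is the largest integer with $ng_0\ge\ell\vee\log n$. We abbreviate $k_j=k_{h_j}$ and $\sigma_j=\sigma_{h_j}$, and define

$$d_j(f)=\inf\{\|f-P\|_{2h_j}: P\text{ a polynomial of degree}<r\}.$$

These seminorms are nondecreasing in $j$.

We next define a functional that reads off the coefficient of $k_j$ from the edge of its support. Fix $\eta>0$ with $(p+2)\eta<1/2$ and $\int_{1-\eta}^1K\ne0$. Let $B_{j,0},\dots,B_{j,p+1}$ be adjacent intervals, from left to right, each consisting of $\lfloor\eta nh_j\rfloor$ cells. They are placed so that $B_{j,0}$ ends at the first cell boundary not below $h_j$. Set

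$$a_j(f)=\Big(\int_{B_{j,0}}k_j\Big)^{-1}\sum_{l=0}^{p+1}(-1)^l\binom{p+1}{l}\int_{B_{j,l}}f .$$

**Lemma 3.1.** *There are constants $C_1,C_2$, depending only on $K$, such that*

(i) *$a_j(k_i)=1\{i=j\}$ and $|a_j(f)|\le C_1\sigma_jd_j(f)$;*

(ii) *$\|\sum_ib_ik_i\|_{1/2}\le C_2t$ whenever $|b_i|\le t\sigma_i$ for all $i$.*

Let $\overline v$ be a known upper bound for $v$, and let $q\ge1$ be the exponent of the loss. Put $\lambda=13\sqrt{(q+2)\overline v\log n}$ and $C_3=1+2C_1C_2$. Independently of each other and of the data, draw

$$\theta\in[1,3/2],\qquad\lambda_1\in[C_1\lambda,2C_1\lambda],\qquad\lambda_2\in[C_3\lambda,2C_3\lambda]$$

from the uniform distributions. For $y\in\mathbb R^n$ define the set of large coefficients and the cleaned data by

$$S(y)=\{1\le j\le J:|a_j(y)|>\lambda_1\sigma_j\},\qquad y^\circ=y-\sum_{0\le j\le J,\ j\notin S(y)}a_j(y)k_j .$$

With $\min\emptyset=J+1$, a preliminary rule in the spirit of [10] is

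$$\tau(y)=\max\big(\{0\}\cup\{1\le j<\min S(y):d_j(y^\circ)\le\lambda_2\}\big).$$

This rule abandons an index once its own coefficient becomes large, which Proposition 2.1 forbids. We repair it by recursion on the size of $S(y)$. If $S(y)=\emptyset$, let $w(y)=\tau(y)$. Otherwise let $i=\min S(y)$ and $y^-=y-a_i(y)k_i$, so that $S(y^-)=S(y)\setminus\{i\}$, and put

$$w(y)=\begin{cases}i&\text{if }w(y^-)=i,\\ \tau(y)&\text{otherwise.}\end{cases}$$

Our selector is

$$\widehat h=h_{w(Y)}.\tag{3.1}$$

It requires at most $J+1$ evaluations of $\tau$.

**3.2. Invariance and the estimation error.** The next two lemmas are deterministic. They hold for all values of $\theta,\lambda_1,\lambda_2$ in the above ranges.

**Lemma 3.2.** *For each $j$, the set $\{y:w(y)=j\}$ is invariant under translation by multiples of $k_j$. Consequently (3.1) is free.*

*Proof.* We have $S(y^\circ)=S(y)$, and $(y^-)^\circ=y^\circ-a_i(y^\circ)k_i$ if $S(y)$ has least element $i$. By induction on $|S(y)|$, the value $w(y)$ therefore depends only on $y^\circ$. Also $\tau(y)<\min S(y)$ and $w(y)\le\min S(y)$.

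The point $z=y-a_j(y)k_j$ is the same for all $y$ on a line with direction $k_j$. It thus suffices to show that $w(y)=j$ if and only if $w(z)=j$. There are three cases.

- If $j\notin S(y)$, then $z^\circ=y^\circ$.
- If $j=\min S(y)$, then $z=y^-$ and $\tau(y)<j$, so the claim is the definition of $w$.
- If $j\in S(y)$ and $j>\min S(y)$, then $\min S(z)=\min S(y)<j$, so neither value equals $j$.

Proposition 2.1(i) gives the last assertion, since invariance of $M$ is preserved under mixing over $\theta,\lambda_1,\lambda_2$. □

The repair can retain a bandwidth although its window contains a large multiple of the kernel itself. The resulting error is proportional to $\Gamma$.

**Lemma 3.3.** *Suppose that $\|y-P\|_{2h_j}\le\lambda$ for some $j\ge1$ and some polynomial $P$ of degree $<r$. Then $w=w(y)\ge j$. Moreover,*

$$d_w\big(y-aK(\cdot/h_w)\big)\le C(\lambda+|a|),\tag{3.2}$$

$$\Big|\int K_{h_w}y-P(0)-a\Gamma\Big|\le C(\lambda+|a|)\sigma_j,\tag{3.3}$$

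*where either $a=0$, or $w>j$ and $a=a_w(y)$.*

## 4. Risk and coverage accuracy

Fix $L>0$. For $0<\beta\le r$, let $\mathcal F_\beta$ be the class of functions $m$ satisfying

$$|m(x)-P(x)|\le L|x|^\beta,\qquad|x|\le1/2,$$

for some polynomial $P$ of degree $<\beta$ whose coefficients are bounded by $L$. Put

$$R_n(\beta)=\sup_{m\in\mathcal F_\beta}\big(E|\widehat m_{\widehat h}-m(0)|^q\big)^{1/q}.$$

We call a selector *adaptive on $[\beta_0,r]$* if $R_n(\beta)\le n^{-\beta/(2\beta+1)+o(1)}$ for every $\beta\in[\beta_0,r]$.

We call $K$ *balanced* if $\Gamma=0$, and define its index by

$$\nu=\begin{cases}\infty&\text{if $K$ is balanced},\\ 2&\text{if $K$ is unbalanced and has a jump},\\ 1&\text{if $K$ is unbalanced and continuous on }\mathbb R.\end{cases}$$

The rates below have the exponents

$$e_\nu(\beta)=\min\Big\{\frac{\beta}{2\beta+1},\ \frac{\beta+\nu(r-\beta)/q}{2r+1}\Big\},\qquad e_\infty(\beta)=\frac\beta{2\beta+1}.$$

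For $\beta<r$, the exponent $e_\nu(\beta)$ is below the minimax exponent exactly when $\nu<\nu^*:=2\beta q/(2\beta+1)$.

**4.1. Normal errors of constant variance.**

**Theorem 4.1.** *Assume $(A_K)$ and $(A_N)$, and take $\ell=1$. For all sufficiently large $n$ the selector (3.1) is free. For every $\beta\in(0,r]$,*

$$R_n(\beta)\le C\,(\log n/n)^{e_\nu(\beta)},$$

*with an additional factor $(\log n)^{1/q}$ if $\nu=\nu^*$. If $K$ is balanced, this also holds with $\theta,\lambda_1,\lambda_2$ fixed, that is, without randomization.*

For balanced kernels this is the usual adaptive rate, including its logarithmic factor. The next theorem shows that the exponent is the best possible for the other kernels as well.

**Theorem 4.2.** *Assume $(A_K)$ and $(A_N)$. Let $0<\beta<r$, and let $\widehat h$ be any selector with $R_n(r)\le n^{-r/(2r+1)+o(1)}$.*

(i) *Suppose that $K$ is unbalanced and that $\sup_{m\in\mathcal F_\beta}\Delta_n(m)=O(n^{-\kappa})$ for some $\kappa>(1+\nu)(r-\beta)/(2r+1)$. Then*

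$$R_n(\beta)\ge n^{-e_\nu(\beta)-o(1)}.$$

*In particular, this bound holds if $\widehat h$ is free.*

(ii) *If $\widehat h$ is strongly free, then $R_n(\beta)\ge n^{-\beta/(2r+1)-o(1)}$, whether or not $K$ is balanced.*

The rate in (ii) corresponds to $\nu=0$ and is attained by the nonrandom bandwidth $n^{-1/(2r+1)}$. On these classes, a selector that ignores its window therefore has no better exponent than a fixed bandwidth.

**Corollary 4.1.** *Assume $(A_K)$ and $(A_N)$, and let $0<\beta_0<r$. Suppose that $K$ is continuous and $q\ge2$, or that $q\ge3$. The following are equivalent.*

(a) *$K(0)=\int K^2$.*

(b) *Some free selector is adaptive on $[\beta_0,r]$.*

(c) *Some selector is adaptive on $[\beta_0,r]$ and satisfies $\sup_m\Delta_n(m)=O(n^{-\kappa})$ for some $\kappa>0$.*

Indeed, (a) implies (b) by Theorem 4.1, and (b) implies (c). If (a) fails, then $\nu/q\le2/3$, so $\nu<\nu^*$ for all $\beta>1$. Theorem 4.2(i), with $\beta$ close enough to $r$, then excludes (c).

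**4.2. Nonnormal heteroscedastic errors.** By Theorem 4.2(ii), an adaptive selector cannot be exact for all variance functions. For balanced kernels the error can still be made polynomially small.

We also allow the variance to be estimated. Let $\widehat v$ be the average of $(Y_{i+1}-Y_i)^2/2$ over the indices with $|x_i|\le\ell/n$. With $|\cdot|$ the Euclidean norm, put

$$U_h=\frac{\widehat m_h-\overline m_h}{\widehat v^{1/2}|W_h|},$$

and $U_h=0$ if $\widehat v=0$.

**Theorem 4.3.** *Assume $(A_K)$ and $(A_H)$, and let $K$ be balanced. Fix $0<\beta_0<r$ and take $\ell=n^{2\beta_0/(2\beta_0+1)}$. Then (3.1) satisfies $R_n(\beta)\le C(\log n/n)^{\beta/(2\beta+1)}$ for every $\beta\in[\beta_0,r]$. For every $\delta>0$,*

$$\sup_m\Delta_n(m)=O\Big(n^\delta\big(n^{-\beta_0/(2\beta_0+1)}+n^{-1/(2r+1)}\big)\Big),$$

*where the supremum is over all functions $m$. The same bound holds with $U_{\widehat h}$ in place of $Z_{\widehat h}$, uniformly over $m\in\mathcal F_{\beta_0}$.*

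## 5. Discussion

1) A nonnegative kernel with its maximum at the origin has $\int K^2\le K(0)$, with equality only if it is constant on its support. Thus the uniform kernel is balanced, and the Epanechnikov and biweight kernels are not. For these two, with $q=2$ and $\beta=1$, the minimax exponent is $1/3$. Among selectors that are rate optimal for $\beta=2$, the best exponent is $3/10$ for free ones and $1/5$ for strongly free ones.

2) Continuous balanced kernels exist. A nonnegative one of order two is $(1-u^2)_+(a+bu^2)$, with $a=(555-15\sqrt{345})/512\approx0.540$ and $b=15/4-5a$.

In fact every kernel satisfying $(A_K)$ can be balanced by an arbitrarily small change in $L^2$. Take an even, continuous, piecewise polynomial $G$ supported in $[-1,1]$, equal to one near zero, with vanishing moments of orders $0,\dots,r$. For small $\epsilon$, the kernel $K+tG(\cdot/\epsilon)$ is balanced for some $t=\Gamma+O(\epsilon)$. Our constants are not uniform in $\epsilon$.

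3) For the uniform kernel, with windows made of whole cells, there is a simpler free rule: stop at the first window in which Lepski's test rejects. That test is unchanged when a constant is added within the window. This is the independence of mean and residuals familiar from sequential estimation; see Robbins (1959) [14].

For other kernels this argument needs, in the limit, that $\int K(u)K(tu)\,du$ be constant for $0<t\le1$. For continuous $K$ its derivative at $t=1$ is $-\frac12\int K^2$, so the argument is unavailable.

4) Freeness removes the effect of selection, but it does not remove bias. The unadjusted interval is exact for $\overline m_{\widehat h}$, and its coverage of $m(0)$ is given by (2.1). There is thus no conflict with the limits on adaptive inference found by Low (1997) [11] and Armstrong (2015) [1]. Also, our lower bounds concern the full-sample estimator $\widehat m_h$. They do not apply after sample splitting.

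5) We have not determined sharp logarithmic factors for unbalanced kernels, and the constants in our construction are not tuned for practice. We leave open whether every kernel admits an adaptive selector for which $Z_{\widehat h}$ is standard normal only unconditionally.

## 6. Appendix

**6.1. Assumptions.**

1) Kernel $(A_K)$
   - $K$ is symmetric and piecewise polynomial with finitely many pieces. The convex hull of its support is $[-1,1]$.
   - For some $r\ge2$ we have $\int K=1$, $\int u^lK=0$ for $0<l<r$, and $\kappa_r=\int u^rK\ne0$.
   - $K(0)\ne0$, and $K$ is $r-1$ times continuously differentiable near zero.

2) Normal errors $(A_N)$
   - The errors are independent $N(0,v)$ with a constant $v\in(0,\overline v]$.

3) Heteroscedastic errors $(A_H)$
   - The errors are independent and centred, and $v$ is Lipschitz with $0<v\le\overline v$.
   - Each moment of the errors is bounded uniformly in $i$ and $n$.

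The constants $c,C$ may change from line to line. They do not depend on $n$, $m$, the data, the bandwidths or $\theta,\lambda_1,\lambda_2$.

**6.2. Some technical lemmas.**

**Lemma 6.1.** *Let $\ell/n\le h\le1/2$ and let $f$ be bounded.*

(i) *$\|f\|_h\le\sqrt2\,\sigma_h^{-1}\sup_{[-h,h]}|f|$ and $\|f-\Pi f\|_h\le4\sup|f|$.*

(ii) *$|\int K_hf|\le C\sigma_h\|f\|_h$.*

(iii) *If $f$ equals a polynomial $Q$ of degree $\le p$ on a subinterval of $[-h,h]$ of length at least $h/4$, then $\sup_{[-h,h]}|Q|\le C\sigma_h\|f\|_h$.*

(iv) *If the $\zeta_i$ are independent centred normal variables, with variances at most $s^2$ on the cells meeting $[-h,h]$, then $P(\|\zeta\|_h>3st)\le n^2e^{-t^2/2}$.*

*Proof.* The first bound in (i) is immediate. For the second, only the two end cells of $I$ contribute to $\int_I(f-\Pi f)$.

For $I\subset[-h,h]$ we have $h^{-1}|\int_If|\le\sqrt2\sigma_h\|f\|_h$. This gives (ii) by integration by parts, since $K$ has bounded variation. It gives (iii) by rescaling and the equivalence of norms on polynomials of degree $\le p$.

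For (iv), split $I$ into a run of whole cells and at most two partial cells. Then $\|\zeta\|_h$ is at most three times the largest of $|\sum_{i=i_1}^{i_2}\zeta_i|/\sqrt{i_2-i_1+1}$ over runs of cells meeting $[-h,h]$. A union bound finishes the proof. □

**Lemma 6.2.** *Uniformly in $h\in[1/n,1/2]$ we have $|W_h|\asymp\sigma_h$. Suppose that $\nu\in\{1,2\}$ and the errors are standard normal. Then, for $\Lambda=C\sqrt{\log n}$, there is an event $G_n$, determined by the errors, with $P(G_n^c)=O(n^{-4})$ on which*

$$|Z_h|\le\Lambda,\qquad|Z_h-Z_{h'}|\le\Lambda\big(|\log(h/h')|^{1/\nu}+n^{-2}\big)\qquad\text{for all }h,h'.$$

*Proof.* Jensen's inequality gives $|W_h|^2\le\sigma_h^2\int K^2$. The weights sum to one and at most $2nh+2$ of them are nonzero, which gives the lower bound.

Let $t=h/h'$ with $|\log t|\le1$. Then

$$|k_h-k_{h'}|^2\le nh\int(K(u)-K(tu))^2\,du\le Cnh\,|\log t|^{2/\nu},$$

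because $K$ is Lipschitz if $\nu=1$ and of bounded variation if $\nu=2$. Hence the unit vectors $u_h=k_h/|k_h|$ satisfy $|u_h-u_{h'}|\le C|\log t|^{1/\nu}$. This is trivially true for $|\log t|>1$ as well.

Now $Z_h=u_h^\top\varepsilon$. Apply a union bound to all points and pairs of a net of mesh $n^{-8}$ in $\log h$. On $\{|\varepsilon|\le n\}$, passing to the net changes $Z_h$ by $O(n^{-3})$. □

The last lemma says that the data can resemble a large multiple of the kernel only for a small set of offsets.

**Lemma 6.3.** *Let $\ell=1$ and $\nu\in\{1,2\}$. Fix $y$, $j$, $\alpha\in(0,1]$ and a constant $C_0$. Consider the $\theta\in[1,3/2]$ for which*

$$d_j\big(y-aK(\cdot/(\theta g_j))\big)\le C_0\lambda\qquad\text{for some }|a|\ge\alpha.$$

*They form a set of diameter at most $C(\lambda\sigma_{g_j}/\alpha)^\nu$.*

*Proof.* Write $g=g_j$ and $s=\lambda\sigma_g$. Let $\theta<\theta'=\theta+\epsilon$ be two such offsets, with coefficients $a$ and $a'$, and put

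$$f(u)=aK(u/\theta)-a'K(u/\theta').$$

There is a polynomial $Q$ of degree $<r$ with $\|f(\cdot/g)-Q\|_{2g}\le C\lambda$. Since $f$ vanishes on $(3/2,2]$, Lemma 6.1(iii) and (i) give $\|Q\|_{2g}\le C\lambda$. Therefore

$$\|f(\cdot/g)\|_{2g}\le C\lambda.\tag{6.1}$$

It follows that $|\int_If|\le Cs$ for all intervals $I\subset[-2,2]$. Thus $\int f$ and, by parts, $\int u^rf$ are $O(s)$. As $\kappa_r\neq0$, this means

$$a\theta-a'\theta'=O(s),\qquad a\theta^{r+1}-a'\theta'^{\,r+1}=O(s).$$

Consequently $|a|\epsilon\le Cs$ and $|a-a'|\le Cs$. This proves the claim for $\nu=1$.

Now let $K$ jump at $u_0>0$. We may assume that $\alpha/s$ exceeds a large constant, since the claim is trivial otherwise. Then $\epsilon$ is small, and on $(u_0\theta,u_0\theta')$,

$$f(u)=a\big(K(u_0+)-K(u_0-)\big)+O(s).$$

So $f$ has constant sign and modulus at least $c\alpha$ there. With $N=ngu_0\epsilon$, (6.1) yields $c\alpha N/\sqrt{N\vee1}\le C\lambda$. Since $\alpha\le1\le\lambda$, we obtain $N\le C\lambda^2/\alpha^2$, that is, $\epsilon\le C(s/\alpha)^2$. □

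**6.3. Proofs.**

*Proof of Proposition 2.1.* We use the usual completeness argument for a normal location family. Fix $\Sigma=\operatorname{diag}(v(x_i))$, let $\phi$ be the $N(0,\Sigma)$ density, and put $s_h=\Sigma W_h/V_h^{1/2}$. If $\mu$ is the mean vector, then

$$\phi(y-\mu)\,e^{tZ_h-t^2/2}=\phi(y-ts_h-\mu).$$

By uniqueness of moment generating functions, $\Delta_n(m)=0$ if and only if

$$\int_{h\in B}\phi(y-ts_h-\mu)\,dM=\int_{h\in B}\phi(y-\mu)\,dM\tag{6.2}$$

for all real $t$ and all Borel sets $B$.

Let $M_B^t$ be the image of $M$, restricted to $h\in B$, under $(y,h)\mapsto y-ts_h$. Identity (6.2) for all $\mu$ says that the finite measures $\phi\,dM_B^t$ and $\phi\,dM_B^0$ have the same Laplace transform. It is therefore equivalent to $M_B^t=M_B^0$. Hence $\Delta_n\equiv0$ if and only if $M$ is invariant under $(y,h)\mapsto(y+ts_h,h)$ for all constants $t$.

This invariance extends to simple functions $t(h)$ by partitioning the range of $h$. It extends to bounded measurable $t(h)$ by uniform approximation, tested against continuous functions of compact support. Partitioning once more covers all measurable $t(h)$. For constant $v$ this proves (i).

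If the selector is strongly free, apply the result to $\Sigma=I$ and to the matrix obtained from $I$ by doubling its $i$-th diagonal entry. Composing the two invariances, we may shift the $i$-th coordinate alone by $t(h)W_{h,i}$. These shifts generate those in (ii). Conversely, every $ts_h$ is a shift of the form in (ii). □

*Proof of Lemma 3.1.* The blocks $B_{j,l}$ lie in $(h_j/2,2h_j)$. They are unions of cells, so $a_j(k_i)=a_j(K(\cdot/h_i))$. Being a difference of order $p+1$, $a_j$ annihilates every function that is a polynomial of degree $\le p$ on $(h_j/2,2h_j)$.

On that interval, $K(\cdot/h_i)$ vanishes if $i<j$, because $\rho\ge2$. It is a polynomial if $i>j$, because $2h_j\le u_1h_i$. For $i=j$ only the block $B_{j,0}$ contributes. Thus $a_j(k_i)=1\{i=j\}$.

Since $nh_j\ge\log n$, we have $\int_{B_{j,0}}k_j=h_j(\int_{1-\eta}^1K+o(1))$. This gives $|a_j(f)|\le C\sigma_j\|f\|_{2h_j}$. Replacing $f$ by $f-P$ proves (i).

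The $k_i$ are uniformly bounded and vanish for $|x|>2h_i$. Summing a geometric series gives $|\sum_i b_ik_i(x)|\le Ct(n|x|)^{-1/2}$. As $\int_I|x|^{-1/2}dx\le C|I|^{1/2}$, (ii) follows. □

*Proof of Lemma 3.3.* For $0\le i\le j$, Lemma 3.1(i) gives $|a_i(y)|\le C_1\lambda\sigma_i\le\lambda_1\sigma_i$. Hence $\min S(y)>j$. All coefficients removed in forming $y^\circ$, including $a_0(y)$, are bounded by $\lambda_1\sigma_i$. Thus $\|y-y^\circ\|_{1/2}\le C_2\lambda_1$, and

$$d_j(y^\circ)\le\lambda+C_2\lambda_1\le\lambda_2.$$

It follows that $w\ge\tau(y)\ge j$.

If $w=\tau(y)$, put $a=0$. Otherwise $w=\min S(y)>j$ and $w(y^-)=w$. Since $w\notin S(y^-)$, this forces $\tau(y^-)=w$, and we put $a=a_w(y)$. In both cases $z=y-ak_w$ satisfies $\tau(z)=w\ge1$ and $z-z^\circ=y-y^\circ$. Therefore $d_w(z)\le\lambda_2+C_2\lambda_1$, and Lemma 6.1(i) gives (3.2).

Choose $Q$ of degree $<r$ such that $f=y-Q-aK(\cdot/h_w)$ has $\|f\|_{2h_w}\le C(\lambda+|a|)$. By Lemma 6.1(ii),

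$$\int K_{h_w}y=Q(0)+a\int K^2+O\big((\lambda+|a|)\sigma_w\big).$$

The function $f-(y-P)=P-Q-aK(\cdot/h_w)$ is a polynomial on $(0,2h_j)$, because $a=0$ or $w>j$. Lemma 6.1(iii) and the continuity of $K$ at zero give

$$P(0)=Q(0)+aK(0)+O\big((\lambda+|a|)\sigma_j\big).$$

Subtracting proves (3.3). □

*Proof of Theorem 4.1.* Freeness is Lemma 3.2. Let $m\in\mathcal F_\beta$ have polynomial $P$ and mean vector $\mu$, so that $P(0)=m(0)$. By Lemma 6.1(i),

$$\|\mu-P\|_{2h_j}\le Ch_j^\beta/\sigma_j+Cn^{-1/2}.\tag{6.3}$$

Put $b_n=(\log n/n)^{1/(2\beta+1)}$. Let $j_*$ be the largest index with $g_{j_*}\le cb_n$, where $c\le1$ is so small that the right side of (6.3) is at most $\lambda/2$ for $j=j_*$. Since $g_1=o(b_n)$ and $b_n\le\overline h$, we have $j_*\ge1$ and $g_{j_*}\asymp b_n$.

By Lemma 6.1(iv), $\|\varepsilon\|_{1/2}\le\lambda/3$ with probability at least $1-n^{-q}$. In particular, $\Omega=\{\|\varepsilon\|_{1/2}\le\lambda/2\}$ has $P(\Omega^c)=O(n^{-q})$. The estimation error is always at most $C(1+\max_i|\varepsilon_i|)$, and every moment of this bound is $n^{o(1)}$. By Hölder's inequality, $\Omega^c$ contributes $o(n^{-q/2})$ to the $q$-th moment of the error.

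On $\Omega$, Lemma 3.3 applies with $j=j_*$. By Lemma 3.1(i), (6.3) and $g_w\ge cb_n$, its coefficient satisfies

$$|a|\le C(h_w^\beta+\lambda\sigma_w)\le Cg_w^\beta\le1 .$$

Hence

$$|\widehat m_{\widehat h}-m(0)|\le|\Gamma|\,|a|+Cb_n^\beta\qquad\text{on }\Omega.$$

This proves the theorem for balanced kernels, for any fixed $\theta,\lambda_1,\lambda_2$.

Now let $\nu\in\{1,2\}$. Condition on $\lambda_1,\lambda_2$ and on errors in $\Omega$, so that only $\theta$ is random. By (3.2) and Lemma 6.3, for $j>j_*$, $0<\alpha\le1$ and $0<\nu'\le\nu$,

$$P_\theta(w=j,\ |a|\ge\alpha)\le C(\lambda\sigma_{g_j}/\alpha)^{\nu'}.$$

If also $\nu'<q$, integration over $0<\alpha\le Cg_j^\beta$ gives

$$E_\theta|a|^q\le C\Big(\frac{\log n}{n}\Big)^{\nu'/2}\sum_{j>j_*}g_j^{(\nu^*-\nu')(\beta+1/2)}.$$

Note that $\nu^*<q$. If $\nu>\nu^*$, choose $\nu^*<\nu'<\nu\wedge q$. The sum is then of the order of its first term, and the bound is $Cb_n^{\beta q}$. If $\nu\le\nu^*$, choose $\nu'=\nu$. The bound is then $C\,\overline h^{\,\beta q+\nu(r-\beta)}$, multiplied by $J$ when $\nu=\nu^*$. □

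*Proof of Theorem 4.2.* After rescaling the data and $L$, we may take $v=1$. Put $h_*=n^{-1/(2r+1)}$, so that $\sigma_{h_*}=h_*^r$. Fix a small $\delta>0$ and let $h_\pm=h_*n^{\pm\delta}$.

*Step 1: locating the bandwidth.* The function $m_0(x)=Lx^r/2$ belongs to $\mathcal F_r\cap\mathcal F_\beta$. Under $m_0$,

$$\widehat m_h=\tfrac12L\kappa_rh^r+O(n^{-1})+|W_h|Z_h.\tag{6.4}$$

By Markov's inequality, the event $\{|\widehat m_{\widehat h}|\le h_*^rn^{\delta/4}\}$ has probability tending to one. By Lemma 6.1(ii) and (iv), $\sup_h|Z_h|\le C\sqrt{\log n}$ with probability tending to one. By (6.4), these two events together exclude $\widehat h>h_+$.

Given $\widehat h=h<h_-$, the first event confines $Z_{\widehat h}$ to an interval of length $Cn^{-\delta/4}$ determined by $h$. Its intersection with $\{\widehat h<h_-\}$ thus has probability at most $Cn^{-\delta/4}+2\Delta_n(m_0)$. In both (i) and (ii) we conclude that

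$$P_{m_0}(h_-\le\widehat h\le h_+)\to1.\tag{6.5}$$

Let $s=c_0h_-^\beta$, with $c_0$ a small constant. If $\delta$ is small enough, then on $\{\sup_h|Z_h|\le C\sqrt{\log n}\}$,

$$\text{the right side of (6.4) is }o(s)\text{, uniformly in }h\in[h_-,h_+].\tag{6.6}$$

*Step 2: admissible perturbations.* Suppose that $h_-\le h\le h_+$, that $|\psi|\le C$, and that $|\psi^{(l)}|\le Ch^{-l}$ on $[-ch,ch]$ for $l\le r$. Let $T$ be the Taylor polynomial of $\psi$ at zero of degree $\lceil\beta\rceil-1$. Then $|\psi(x)-T(x)|\le C|x/h|^\beta$ for all $x$. This follows from Taylor's formula for $|x|\le ch$, and by bounding each term for $|x|>ch$. The coefficients of $sT$ are $O(c_0)$. For small $c_0$, therefore,

$$m_0+s'\psi\in\mathcal F_\beta\qquad\text{for all }0\le s'\le s.$$

*Step 3: proof of (ii).* Take $\psi(x)=(1-x^2/(c_1h_-)^2)_+$ with $c_1$ small. For all $h\ge h_-$, we then have $W_{h,i}\ne0$ wherever $\psi(x_i)\ne0$, and $|\sum_iW_{h,i}\psi(x_i)|\le1/2$.

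By Proposition 2.1(ii), the probability in (6.5) is unchanged under $m_0+s\psi$. Since $\psi(0)=1$, (6.6) shows that the estimation error then exceeds $s/3$ with probability tending to one. As $\delta$ is arbitrary, (ii) follows.

*Step 4: a perturbation that the selector cannot avoid.* We turn to (i). We may assume $\kappa\le2$, since the required lower bound on $\kappa$ is below $3/2$. Put

$$A=h_*^{\beta-r},\qquad\omega=(An^\delta)^{-\nu}.$$

By (6.5), some interval $B\subset[h_-,h_+]$ of logarithmic length at most $\omega$ satisfies $P_{m_0}(\widehat h\in B)\ge c\,\omega/\log n$. Fix $h\in B$ and put

$$\psi(x)=n\int_{x-1/(2n)}^{x+1/(2n)}K(t/h)\,dt .$$

By $(A_K)$, this function satisfies the conditions of Step 2. Its vector of values at the design points is $k_h$, and $\psi(0)\to K(0)$.

Let $\mu_0$ be the mean vector of $m_0$. Let $F(t)$ be the probability of $\{\widehat h\in B\}$ under the mean vector $\mu_0+tk_h/|k_h|$, for

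$$0\le t\le t_1:=s|k_h|\le CAn^{\delta/2}.$$

All these means come from $\mathcal F_\beta$. Differentiating the normal density gives $F'(t)=E_t[Z_h1\{\widehat h\in B\}]$.

Let $\chi(z)=(-\Lambda)\vee(z\wedge\Lambda)$. This function has total variation $2\Lambda$ and standard normal mean zero. Conditioning on $\widehat h$ and integrating by parts, we get

$$\big|E_t[\chi(Z_{\widehat h})1\{\widehat h\in B\}]\big|\le C\Lambda n^{-\kappa}.$$

On $G_n\cap\{\widehat h\in B\}$, Lemma 6.2 gives $|Z_h-\chi(Z_{\widehat h})|\le2\Lambda/(An^\delta)$. The event $G_n^c$ contributes $O(\Lambda n^{-2})$ by the Cauchy–Schwarz inequality. Hence

$$F'(t)\ge-\frac{2\Lambda}{An^\delta}F(t)-C\Lambda n^{-\kappa}.$$

We have $t_1\Lambda/(An^\delta)\to0$. For small $\delta$, the condition on $\kappa$ gives $t_1\Lambda n^{-\kappa}=o(\omega/\log n)$. Integrating the differential inequality, we obtain

$$F(t_1)\ge(1-o(1))F(0)\ge c\,\omega/\log n .$$

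*Step 5: the risk at this perturbation.* Uniformly in $h'\in B$, we have $\int K_{h'}k_h\to\int K^2$, by $h'/h\to1$ and Lemma 6.1(i) and (ii). Under $m=m_0+s\psi$, (6.6) therefore gives

$$\widehat m_{\widehat h}-m(0)=s(\Gamma+o(1))\qquad\text{on }G_n\cap\{\widehat h\in B\}.$$

This event has probability at least $c\,\omega/\log n$, and $\Gamma\ne0$. Thus $R_n(\beta)^q\ge cs^q\omega/\log n$. Letting $\delta\to0$ yields

$$R_n(\beta)\ge n^{-\frac{\beta+\nu(r-\beta)/q}{2r+1}-o(1)}.$$

Finally, $R_n(\beta)\ge cn^{-\beta/(2\beta+1)}$ for every estimator. This is the standard two-point bound for the functions $0$ and $cb^\beta(1-x^2/b^2)_+$ with $b=n^{-1/(2\beta+1)}$, whose mean vectors are a bounded distance apart. The two bounds together prove (i). □

*Proof of Theorem 4.3.* We use the following result of Sakhanenko (1985) [15]. For $b>2$, independent centred variables $\varepsilon_i$ can be constructed jointly with independent centred normal variables $\zeta_i$ of the same variances so that

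$$E\max_{l\le n}\Big|\sum_{i\le l}(\varepsilon_i-\zeta_i)\Big|^b\le C_b\sum_{i\le n}E|\varepsilon_i|^b.$$

Let $\delta$ be so small that $n^\delta=o(\ell^{1/2})$, and take $b$ large. Then $\|\varepsilon-\zeta\|_{1/2}\le2n^\delta\ell^{-1/2}$ with probability $1-O(n^{-q})$.

By Lemma 6.1(iv) applied to $\zeta$, the event $\Omega$ again has probability $1-O(n^{-q})$. Also $g_1\asymp n^{-1/(2\beta_0+1)}=o(b_n)$ for $\beta\ge\beta_0$, and all moments of $\max_i|\varepsilon_i|$ are $n^{o(1)}$. The proof of Theorem 4.1 for balanced kernels therefore applies and gives the risk bound.

For the coverage bound, put $\varepsilon_i^*=\zeta_i\sqrt{v(0)/v(x_i)}$ and $Y_i^*=m(x_i)+\varepsilon_i^*$. These data satisfy $(A_N)$; denote their pivots by $Z_h^*$. On the cells meeting $[-3\overline h,3\overline h]$, the variables $\zeta_i-\varepsilon_i^*$ have variance $O(\overline h^2)$. Put $\eta_n=n^\delta(\ell^{-1/2}+\overline h)$. By Lemma 6.1(iv), with probability $1-O(n^{-1})$,

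$$\|Y-Y^*\|_{3\overline h}\le C\eta_n,\qquad\|\varepsilon^*\|_{1/2}\le C\sqrt{\log n}.\tag{6.7}$$

Fix $\theta$, use the same $\lambda_1,\lambda_2$ for both samples, and suppose that (6.7) holds.

If $S(Y)\ne S(Y^*)$, then $\lambda_1$ lies between $|a_j(Y)|/\sigma_j$ and $|a_j(Y^*)|/\sigma_j$ for some $j$. By Lemma 3.1(i), this has conditional probability $O(J\eta_n)$.

If $S(Y)=S(Y^*)$, the two recursions remove the same indices. Each is determined by at most $J(J+1)$ comparisons of a value $d_j$ with $\lambda_2$, and these values do not involve $\lambda_2$. Corresponding cleaned vectors differ by

$$Y-Y^*-\sum_{i\in T}a_i(Y-Y^*)k_i$$

for some index set $T$. By Lemma 3.1, corresponding values of $d_j$ thus differ by $O(\eta_n)$. Since $\lambda_2$ is uniform, we conclude that

$$P(w(Y)\ne w(Y^*)\mid\theta)=O(J^2\eta_n).$$

Next, $V_{h_j}=v(0)|W_{h_j}|^2(1+O(\overline h))$. Together with (6.7) and Lemma 6.1(ii), this gives $\max_j|Z_{h_j}-Z_{h_j}^*|\le C\eta_n$. Lemma 3.2 and Proposition 2.1 apply to $Y^*$ for fixed $\theta$. Hence

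$$\sum_{j=0}^J\sup_z\big|P(Z_{h_j}\le z,\,w(Y)=j\mid\theta)-\Phi(z)P(w(Y)=j\mid\theta)\big|=O(J^3\eta_n),$$

uniformly in $\theta$ and $m$. Since $\widehat h$ is a function of $(\theta,w(Y))$, Jensen's inequality bounds $\Delta_n(m)$ by the mean of the left side. As $\delta$ is arbitrary, this is the asserted bound.

Finally, let $m\in\mathcal F_{\beta_0}$. For $|x_i|\le\ell/n$,

$$m(x_{i+1})-m(x_i)=O\big((\ell/n)^{\beta_0}+n^{-1}\big)=O(\ell^{-1/2}),\qquad v(x_i)=v(0)+O(\overline h).$$

Apply Rosenthal's inequality separately to the even and the odd terms of $\widehat v$. This gives $|\widehat v-v(0)|\le Cn^{-\delta/2}\eta_n$ with probability $1-O(n^{-1})$. On this event and (6.7), $\max_j|U_{h_j}-Z_{h_j}^*|\le C\eta_n$. The preceding argument therefore applies to $U_{\widehat h}$ as well. □
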